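# Sparse Super-Structures for Causal Discovery without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact score-based causal discovery is often confined to a super-structure, an undirected graph that should contain every true edge. Existing guarantees for sparse super-structures rest on some form of faithfulness. In this work, we remove that requirement in the linear Gaussian setting by inverting the covariance matrix after a random complex perturbation of its diagonal. Suppose that every variable has at most $k$ parents and that the covariance matrix has condition number at most $\kappa$, and let $K=(\kappa+1)^2/(4\kappa)$. Our graph contains every edge whose weight has magnitude at least $\beta$, whatever cancellations occur. Its maximum degree is at most $k\kappa^2K^k/\beta^2$, regardless of the number $d$ of variables. We prove that the order $\beta^{-2}$ and the exact base $K$ are optimal, even for estimators that need only be uniformly reliable over faithful models. We also give an estimator that uses $O(k^2\kappa^4\beta^{-2}\log d)$ samples and does not enumerate conditioning sets.

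## 1 Introduction

Exact score-based search recovers the Markov equivalence class (MEC) of a causal directed acyclic graph (DAG) under the sparsest Markov representation (SMR) assumption [8, 11]. This assumption is weaker than faithfulness, which is often nearly violated [15]. The price is a very large search space. A standard remedy is to allow only the edges of a *super-structure* estimated beforehand [10]. An edge lost in this first stage cannot be recovered, so the whole procedure inherits the assumptions of that stage.

Skeleton estimators such as MMPC [14] need faithfulness. Loh and Bühlmann [5] used the support of the inverse covariance matrix, which equals the moralized graph under a no-cancellation assumption. The work closest to ours is that of Ng, Zheng, Zhang and Zhang [8]. They proved that this support is a super-structure exactly when a weaker condition holds, called single shielded-collider-faithfulness (SSCF). Recent methods based on the inverse covariance still assume no cancellation [9] or faithfulness [6].

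Another approach replaces faithfulness by bounds on eigenvalues and edge weights. Van de Geer and Bühlmann [16] analyzed the $\ell_0$-penalized likelihood in this way. Their conditions involve the DAGs of all variable orderings, and their analysis does not supply a super-structure. To our knowledge, it was not known how sparse a super-structure can be when arbitrary cancellations are allowed.

**Contributions.** We answer this question as follows.

- We construct from the covariance matrix a symmetric matrix that dominates all squared edge weights and has row sums bounded independently of $d$ (Theorem 1). Thresholding it gives a bounded-degree super-structure with no faithfulness assumption.
- We prove a lower bound with the same dependence on the edge strength and the same exponential growth rate in the in-degree (Theorem 2).
- We give an estimator with a uniform finite-sample guarantee (Theorem 3). Exact search on its output is consistent under SMR, without SSCF.

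**Paper organization.** Section 2 fixes the model and recalls the results of [8]. Section 3 presents the super-structure and its optimality. Section 4 treats estimation and exact search, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Linear Structural Equation Model

Let $\mathcal G$ be a DAG on $X_1,\dots,X_d$, and let

$$X_j=\sum_{i\in pa(j)}B_{ij}X_i+\xi_j .$$

The noises $\xi_j\sim\mathcal N(0,\sigma_j^2)$ are independent with $\sigma_j^2>0$, and $B_{ij}\ne0$ exactly when $X_i\to X_j$ is an edge. Write $\Sigma$ for the covariance matrix and $\Theta=\Sigma^{-1}$. For $i\ne j$ we have [5, 8]

$$\Theta_{ij}=-\sigma_j^{-2}B_{ij}-\sigma_i^{-2}B_{ji}+\sum_{l\ne i,j}\sigma_l^{-2}B_{il}B_{jl}.\tag{1}$$

For $i,j\notin S$, the partial covariance is $\Sigma_{ij\cdot S}=\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}$. In the regression of $X_j$ on $X_i$ and $X_S$, the coefficient of $X_i$ is $\Sigma_{ij\cdot S}/\Sigma_{ii\cdot S}$. Every ordering of the variables yields a model with covariance $\Sigma$, by regressing each variable on its predecessors.

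Throughout, $k\geq1$ bounds the number of parents of a variable, and $\kappa>1$ bounds the condition number of $\Sigma$. The number of children is unrestricted. Put

$$\mu=\frac{\kappa-1}{\kappa+1},\qquad K=\frac{(\kappa+1)^2}{4\kappa}=\frac1{1-\mu^2},\qquad C=\frac{\mathrm e}{4}\,k\,(\kappa-1)^2K^k .$$

The number $K$ is the Kantorovich constant. Multiplying all variables by one scalar leaves $B$ unchanged, so we take the spectrum of $\Sigma$ to lie in $[1-\mu,1+\mu]$. Then $\Sigma_{ii\cdot S}\ge1-\mu$, and every edge $X_i\to X_j$ satisfies

$$|\Sigma_{ij\cdot S}|\ge(1-\mu)|B_{ij}|\qquad\text{for }S=pa(j)\setminus\{i\}.\tag{2}$$

Let $\mathcal M(k,\kappa,\beta)$ be the class of models, of any dimension, with in-degree at most $k$, condition number at most $\kappa$, and $|B_{ij}|\ge\beta$ on every edge. Every linear Gaussian model belongs to such a class with $\beta>0$. The conditions on in-degree and weights concern the true DAG only.

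### 2.2 Super-Structures and Existing Assumptions

A *super-structure* of $\mathcal G$ is an undirected graph that contains its skeleton. We write $\mathcal G(\operatorname{supp}\Theta)$ for the graph of the nonzero off-diagonal entries of $\Theta$.

**Assumption 1 (SMR [11]).** Every DAG outside the MEC of $\mathcal G$ to which the distribution is Markov has more edges than $\mathcal G$.

**Assumption 2 (SSCF [8]).** Any two adjacent variables with a common child are dependent given all the remaining variables.

Ng et al. showed that $\mathcal G(\operatorname{supp}\Theta)$ is a super-structure if and only if SSCF holds [8, Theorem 2]. They also showed that under SMR, with probability tending to one, the DAGs maximizing the Bayesian information criterion (BIC) lie in the true MEC [8, Theorem 3]. Their restricted search therefore needs both assumptions.

## 3 Super-Structure Estimation without Faithfulness

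We first examine what the inverse covariance can miss. We then give our construction and show that its size is essentially optimal.

### 3.1 Edges Missed by the Inverse Covariance

SSCF does not follow from SMR, and the edges lost when it fails need not be weak.

**Example 1.** Take unit noise variances and unit weights on the five edges $X_1\to X_2$ and $X_i\to X_5$, $i\le4$. By (1), $\Theta_{12}=0$ and all other pairs have nonzero entries. Thus SSCF fails.

To verify SMR, consider a sink of any DAG to which the distribution is Markov. Its parents include all its neighbors in $\mathcal G(\operatorname{supp}\Theta)$. If the sink is not $X_5$, it has at least three parents. The other four variables then induce a connected graph, because $X_5$ is correlated with every variable, so there are at least six edges. If the sink is $X_5$, it has four parents, and a total of five edges is possible only if the last edge joins $X_1$ and $X_2$. Both orientations of that edge give the true MEC.

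One possible repair is to join variables that are a few hops apart in $\mathcal G(\operatorname{supp}\Theta)$. The Chebyshev method of Demko, Moss and Smith [3] shows precisely what this achieves. Let $T_t$ be the Chebyshev polynomial of the first kind of degree $t$.

**Proposition 1.** *If the endpoints of an edge $X_i\to X_j$ are at distance at least $t\geq 1$ in $\mathcal G(\operatorname{supp}\Theta)$, then their partial correlation given the other parents of $X_j$ is at most $1/T_t(1/\mu)$ in absolute value. For every $t$ and $\kappa$, some model attains this bound.*

The proof is in Appendix A.1. This repair requires the exact zero pattern of $\Theta$, whose nonzero entries may be arbitrarily small. Neighborhoods may also grow exponentially with the number of hops. The next construction avoids both problems.

### 3.2 Randomly Perturbed Inverse Covariance

Let $\omega_1,\dots,\omega_d$ be independent and uniform on the complex unit circle. Define $r\in(\mu,1]$ by $r^2=\mu^2+(1-\mu^2)/k$, and set

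$$\Theta(\omega)=\big(\Sigma+\operatorname{diag}(r\omega_1-1,\dots,r\omega_d-1)\big)^{-1}.$$

The inverse exists because $\|I-\Sigma\|\le\mu<r$. For $i\ne j$, let

$$V_{ij}(\omega)=\frac{\mathrm e\,K^{k-1}r^4}{(1-\mu)^2}\,|\Theta_{ij}(\omega)|^2,\qquad W_{ij}=\mathbb E_\omega V_{ij}(\omega).\tag{3}$$

The matrix $W$ is symmetric and depends only on $\Sigma$, $k$ and $\kappa$. Let $\mathcal H_\beta$ be the graph that joins $X_i$ and $X_j$ when $W_{ij}\ge\beta^2$.

**Theorem 1.** *Consider any linear Gaussian model with in-degree at most $k$ and condition number at most $\kappa$. Then*

$$W_{ij}\ge B_{ij}^2\quad\text{for all } i\neq j,\qquad\qquad\sum_{i\ne j}W_{ij}\le C\quad\text{for all } j.$$

*Consequently, for every $\beta>0$, the graph $\mathcal H_\beta$ has maximum degree at most $C/\beta^2$ and contains every edge with $|B_{ij}|\ge\beta$. In particular, it is a super-structure for every model in $\mathcal M(k,\kappa,\beta)$.*

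The proof is in Appendix A.2, and we describe the idea here. Adding independent noise to a variable interpolates between conditioning on it and ignoring it, a relaxation also used by Amin and Wilson [1]. All partial covariances of a pair are therefore values of one analytic function of the diagonal perturbation. Its power series is a sum over walks, as in [7]. Random phases make walks with different multisets of vertices orthogonal, so such walks cannot cancel in the mean square. The classical point-evaluation bound in the Hardy space of a polydisc [12] then controls all small conditioning sets at once, at a cost of about $K$ for each conditioning variable.

If some true edges are weaker than $\beta$, we can combine $\mathcal H_\beta$ with the super-structure of [8].

**Corollary 1.** *For any $\beta>0$, the graph $\mathcal H_\beta\cup\mathcal G(\operatorname{supp}\Theta)$ has at most $\frac d2\big(C/\beta^2+k(k+1)\big)$ edges. It is a super-structure whenever the dependence required by SSCF holds for those edges with $|B_{ij}|<\beta$.*

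This hypothesis is strictly weaker than SSCF, as Example 1 shows for $\beta\le1$, and the number of edges remains linear in $d$.

Theorem 1 uses only second moments, so it also holds for linear models with non-Gaussian noise of finite variance. Its proof extends to the nonlinear additive models of [2].

**Corollary 2.** *Let $X_j=\sum_{i\in pa(j)}f_{ij}(X_i)+\xi_j$ with in-degree at most $k$, independent nondegenerate noises, and centered square-integrable terms. Suppose that for some $\lambda>0$, all centered square-integrable $g_i(X_i)$ satisfy*

$$\lambda\sum_i\mathbb E g_i(X_i)^2\le\mathbb E\Big(\sum_i g_i(X_i)\Big)^2\le\kappa\lambda\sum_i\mathbb E g_i(X_i)^2.$$

*Then the distribution determines, for each $j$, a list of at most $C/\beta^2$ variables that contains every parent with $\mathbb E f_{ij}(X_i)^2\ge\beta^2\,\mathbb E X_j^2$.*

### 3.3 Optimality of the Degree Bound

Let $m^*(k,\kappa,\beta)$ be the smallest maximum degree guaranteed by any rule that maps $\Sigma$ to a super-structure for every model in $\mathcal M(k,\kappa,\beta)$. Theorem 1 gives $m^*\le C/\beta^2$.

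**Theorem 2.** *Suppose that one of the following holds:*

- *(a) $k\ge3$, $\kappa\ge10$ and $\theta=\kappa/720$;*
- *(b) $\kappa>1$, $1\le\theta<K$, and $k$ is sufficiently large in terms of $\kappa$ and $\theta$.*

*Then, for all sufficiently small $\beta$:*

1. *There are a covariance matrix $\Sigma$, a variable $X_v$, and more than $\theta^k/\beta^2$ other variables, each of which is a parent of $X_v$ in some model of $\mathcal M(k,\kappa,\beta)$ with covariance $\Sigma$. Hence $m^*>\theta^k/\beta^2$.*
2. *Fix any sample size and any $\alpha\in(0,1)$. Suppose an estimator returns a super-structure with probability at least $1-\alpha$ under every faithful model in $\mathcal M(k,\kappa,\beta)$. Then its expected maximum degree exceeds $(1-\alpha)\theta^k/\beta^2$ under one of these models.*

The proof is in Appendix A.3. Together, Theorems 1 and 2(b) determine the exponential growth rate for every $\kappa>1$:

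$$\lim_{k\to\infty}\Big(\liminf_{\beta\to0}\beta^2m^*\Big)^{1/k}=\lim_{k\to\infty}\Big(\sup_{\beta>0}\beta^2m^*\Big)^{1/k}=\frac{(\kappa+1)^2}{4\kappa}.$$

For fixed $k\ge3$, large $\kappa$ and small $\beta$, case (a) places $\beta^2m^*$ between constant multiples of $\kappa^k$ and $\kappa^{k+2}$. Thus none of $k$, $\kappa$ and $\beta$ can be removed from the bound in Theorem 1. By the second statement, assuming faithfulness does not change this when a uniform guarantee is required.

## 4 Exact Search with the Estimated Super-Structure

### 4.1 Estimation from Finite Samples

Let $\widehat\Sigma$ be the second-moment matrix of $n$ independent observations. We assume that $k$ and an interval containing the spectrum of $\Sigma$ are known, and we scale that interval to $[1-\mu,1+\mu]$. Since $\widehat\Sigma$ is singular when $n<d$, we first replace it by a well-conditioned matrix that is close to it entrywise.

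**Algorithm 1** (Perturbed inverse covariance). *Input:* $\widehat\Sigma,k,\kappa,\beta$ and an error probability $\alpha$.

1. Let $\widetilde\Sigma$ minimize $\max_{i,j}|\widetilde\Sigma_{ij}-\widehat\Sigma_{ij}|$ subject to $(1-\mu)I\preceq\widetilde\Sigma\preceq(1+\mu)I$.
2. Draw $L=\lceil128\,kK\max(1,C/\beta^2)\log(2d^2/\alpha)\rceil$ independent copies of $\omega$.
3. Let $\widehat W_{ij}$ be the average of $V_{ij}(\omega)$ over these copies, computed from (3) with $\widetilde\Sigma$ in place of $\Sigma$.
4. Return the graph $\widehat{\mathcal H}$ that joins $X_i$ and $X_j$ when $\widehat W_{ij}\ge\beta^2/8$.

**Theorem 3.** *Consider a model as in Theorem 1, and let $\beta\in(0,1]$ and $\alpha\in(0,1)$. If*

$$n\ge128\,(k+1)^2\kappa^4\beta^{-2}\log(4d^2/\alpha),$$

*then, with probability at least $1-\alpha$, the graph $\widehat{\mathcal H}$ contains every edge with $|B_{ij}|\ge\beta$ and has maximum degree at most $16C/\beta^2$.*

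The proof is in Appendix A.4. No lower bound on the nonzero entries of $\Theta$ is needed, so near violations of SSCF are covered as well as exact ones. The algorithm solves one semidefinite program and then uses $O(Ld^3)$ arithmetic operations. The exponent of $d$ does not depend on $k$, whereas examining all parent sets takes on the order of $d^{k+1}$ regressions for fixed $k$.

### 4.2 Exact Search under SMR

**Corollary 3.** *Fix a model in $\mathcal M(k,\kappa,\beta)$, $\beta\le1$, that satisfies SMR. Run Algorithm 1 with $\alpha=1/n$, and maximize BIC over the DAGs with in-degree at most $k$ and skeleton in $\widehat{\mathcal H}$. With probability tending to one, the output lies in the true MEC, and each variable has at most $(1+16C/\beta^2)^k$ candidate parent sets.*

In Example 1 this procedure is consistent, whereas no search confined to $\mathcal G(\operatorname{supp}\Theta)$ can return the true MEC.

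## 5 Conclusion

We showed that a bounded-degree super-structure can be estimated without any faithfulness assumption. As the edge strength $\beta$ tends to zero, the optimal degree is $K^{k+o(k)}/\beta^2$, where $K$ is the Kantorovich constant and $o(k)$ refers to $k\to\infty$ with $\kappa$ fixed.

Some questions remain. For fixed $k$, our bounds differ by a factor of order $\kappa^2$, and the lower bound concerns small $\beta$. Our results are theoretical and we report no experiments. The worst-case constants are large, so the degree bound is informative only for large $d$. Calibrating the threshold from data and treating mechanisms with interactions are natural next steps.

## Appendix A: Proofs

We write $\mathbf e_i$ for coordinate vectors and $\|\cdot\|$ for the Euclidean and operator norms.

### A.1 Proof of Proposition 1

Partial correlations are invariant under scaling, so here we take the spectrum of $\Theta$ to lie in $[1-\mu,1+\mu]$. Let $U$ be the complement of the conditioning set and $A=\Theta_{UU}$. The conditional covariance matrix is $A^{-1}$, and the spectrum of $A$ lies in the same interval.

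The polynomial $p(x)=T_t((1-x)/\mu)/T_t(1/\mu)$ satisfies $p(0)=1$, and $|p|\le1/T_t(1/\mu)$ on this interval. Hence $A^{-1}-p(A)A^{-1}$ is a polynomial in $A$ of degree $t-1$, and its $(i,j)$ entry vanishes. It follows that

$$|(A^{-1})_{ij}|=|\mathbf e_i^\top A^{-1/2}p(A)A^{-1/2}\mathbf e_j|\le\frac{\sqrt{(A^{-1})_{ii}(A^{-1})_{jj}}}{T_t(1/\mu)}.$$

For equality, let $P$ be the transition matrix of the simple random walk on the path $0,1,\dots,t$, and let $\pi=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$. Then $\Theta=\pi^{1/2}(I-\mu P)\pi^{-1/2}$ is symmetric, with spectrum in $[1-\mu,1+\mu]$. By the Chebyshev recurrence, the vector $y_s=T_s(1/\mu)$ satisfies $((I-\mu P)y)_s=0$ for $s<t$. Thus column $t$ of $\Sigma$ is proportional to $\pi^{1/2}y$, and $\Sigma_{0t}/\Sigma_{tt}=1/T_t(1/\mu)$. By symmetry, $\Sigma_{00}=\Sigma_{tt}$. An ordering that starts with $X_0,X_t$ therefore gives an edge $X_0\to X_t$ attaining the bound. ∎

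### A.2 Proof of Theorem 1 and Corollaries 1 and 2

We first prove an inequality that makes no reference to a DAG.

**Lemma 1.** *Let $\Sigma$ be any real symmetric matrix with spectrum in $[1-\mu,1+\mu]$, and define $V$ and $W$ by (3). Then:*

- *(i) $\Sigma_{ij\cdot S}^2\le(1-\mu)^2W_{ij}$ for all distinct $i,j$ and all $S$ with $i,j\notin S$ and $|S|\le k-1$;*
- *(ii) $\sum_{i\ne j}W_{ij}\le C$ for all $j$;*
- *(iii) $\sum_{i\ne j}V_{ij}(\omega)\le4kKC$ for all $j$ and $\omega$.*

*Proof.* Put $M=I-\Sigma$, so that $\|M\|\le\mu$. For $z\in\mathbb C^d$ with all $|z_l|\le1/r$, let $Z=\operatorname{diag}(z)$ and

$$R(z)=\sum_{t\ge0}M(ZM)^t.$$

The $t$-th term is homogeneous of degree $t$ in $z$ and has norm at most $\mu(\mu/r)^t$. The series therefore converges uniformly.

Take $z_l=1/(r\omega_l)$. Then $\Theta(\omega)=(Z^{-1}-M)^{-1}=Z+ZR(z)Z$, so $r^2|\Theta_{ij}(\omega)|=|R_{ij}(z)|$ for $i\ne j$. With $c_0=\mathrm eK^{k-1}/(1-\mu)^2$, this gives

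$$V_{ij}(\omega)=c_0|R_{ij}(z)|^2 .$$

We will use the identities

$$r^2-\mu^2=\frac1{kK},\qquad1-r^2=\frac{1-1/k}{K},\qquad C=c_0\,\mu^2kK .$$

The last one holds because $\mu/(1-\mu)=(\kappa-1)/2$.

(i) Write $R_{ij}(z)=\sum_pc_pz^p$, where $p$ ranges over multi-indices. The monomials $z^p$ are orthogonal under the law of $\omega$, so

$$\mathbb E|R_{ij}(z)|^2=\sum_pc_p^2\,r^{-2|p|}.$$

Since $r\le1$, we may evaluate $R$ at the indicator vector $\mathbf 1_S$:

$$\sum_{p:\ \operatorname{supp}p\subseteq S}c_p=R_{ij}(\mathbf 1_S)=M_{ij}+M_{iS}(I-M_{SS})^{-1}M_{Sj}=-\Sigma_{ij\cdot S}.$$

The Cauchy–Schwarz inequality gives

$$\Sigma_{ij\cdot S}^2\le\mathbb E|R_{ij}(z)|^2\sum_{p:\ \operatorname{supp}p\subseteq S}r^{2|p|}.$$

If $k=1$, then $S$ is empty and the last sum equals $1$. If $k\ge2$, it equals

$$(1-r^2)^{-|S|}\le K^{k-1}(1-1/k)^{-(k-1)}\le\mathrm eK^{k-1}.$$

In both cases, $\Sigma_{ij\cdot S}^2\le\mathrm eK^{k-1}\mathbb E|R_{ij}(z)|^2=(1-\mu)^2W_{ij}$.

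(ii) Terms of different degrees are orthogonal. Hence

$$\mathbb E\|R(z)\mathbf e_j\|^2=\sum_{t\ge0}\mathbb E\|M(ZM)^t\mathbf e_j\|^2\le\frac{\mu^2r^2}{r^2-\mu^2}\le\mu^2kK.$$

Multiplying by $c_0$ proves the claim.

(iii) For every $\omega$,

$$\|R(z)\|\le\frac{\mu r}{r-\mu}=\frac{\mu r(r+\mu)}{r^2-\mu^2}\le2\mu kK.$$

Thus $\sum_{i\ne j}V_{ij}(\omega)\le c_0(2\mu kK)^2=4kKC$. ∎

*Proof of Theorem 1.* For an edge $X_i\to X_j$, the set $S=pa(j)\setminus\{i\}$ has at most $k-1$ elements. Equation (2) and Lemma 1(i) give $B_{ij}^2\le W_{ij}$. This inequality is trivial when $B_{ij}=0$. The row-sum bound is Lemma 1(ii), and it leaves room for at most $C/\beta^2$ entries of size at least $\beta^2$ in each row. ∎

*Proof of Corollary 1.* By (1), $\mathcal G(\operatorname{supp}\Theta)$ lies in the moralized graph, which has at most $dk(k+1)/2$ edges. Together with Theorem 1, this gives the edge count.

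Edges with $|B_{ij}|\geq\beta$ belong to $\mathcal H_\beta$. Consider a weaker edge $X_i\to X_j$. If its endpoints have a common child, then $\Theta_{ij}\ne0$ by hypothesis. Otherwise, (1) gives $\Theta_{ij}=-B_{ij}/\sigma_j^2\ne0$. ∎

*Proof of Corollary 2.* Let $\mathcal F_i$ be the complex Hilbert space of centered square-integrable functions of $X_i$. On $\bigoplus_i\mathcal F_i$, consider the Gram operator whose $(i,l)$ block is $g\mapsto\mathbb E[g(X_l)\mid X_i]$. Let $\Sigma$ be this operator multiplied by $(1-\mu)/\lambda$. It is self-adjoint with spectrum in $[1-\mu,1+\mu]$.

Define $R(z)$ as in Lemma 1, with $Z$ acting on $\mathcal F_l$ as the scalar $z_l$. Regard $X_j$ as an element of $\mathcal F_j$, and put $W_{ij}=c_0\,\mathbb E_\omega\|R_{ij}(z)X_j\|^2/\|X_j\|^2$. Parts (i) and (ii) of Lemma 1 use only norm bounds, orthogonality of monomials and Cauchy–Schwarz. These remain valid for coefficients $c_p\in\mathcal F_i$. Hence $\sum_{i\ne j}W_{ij}\le C$, and

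$$\|\Sigma_{ij\cdot S}X_j\|^2\le(1-\mu)^2W_{ij}\|X_j\|^2\qquad\text{for }|S|\le k-1.$$

Since $\xi_j$ is independent of the parents $P=pa(j)$, we have $\Sigma_{Pj}X_j=\Sigma_{PP}(f_{lj})_{l\in P}$. Eliminating the coordinates in $S=P\setminus\{i\}$ gives $\Sigma_{ij\cdot S}X_j=\Sigma_{ii\cdot S}f_{ij}$, which has norm at least $(1-\mu)\|f_{ij}\|$. Thus $W_{ij}\ge\|f_{ij}\|^2/\|X_j\|^2$, and $\{i\neq j:W_{ij}\ge\beta^2\}$ is the required list. ∎

### A.3 Proof of Theorem 2

We use two lemmas. Lemma 2 builds a dense covariance matrix in which each conditioning variable gains a factor equal to the Kantorovich constant. Lemma 3 joins many copies of such a matrix into one distribution that has many sparse DAG representations.

**Lemma 2.** *Fix $\nu\in(0,1)$ and $\ell\ge1$. For each $D\ge2$, there is a covariance matrix $\Gamma$, indexed by the complete $D$-ary tree of depth $\ell$ and with spectrum in $[1-\nu,1+\nu]$, with the following property. If $b$ is the coefficient of the root in the regression of a leaf on its $\ell$ proper ancestors, then, uniformly over the leaves,*

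$$D^\ell b^2\to\nu^4(1-\nu^2)^{-\ell}\qquad\text{as }D\to\infty.$$

*Proof.* Let $q=\sqrt{1-\nu^2}$ and $h_t=\nu q^t$ for $t\ge0$, so that $\sum_th_t^2=1$. Put $g_0=\sqrt{(1+\nu)/2}$ and $g_t=h_t/(2g_0)$ for $t\ge1$. Then

$$\sum_{t\geq 0}g_t^2=1,\qquad2g_0g_t-\mathbf 1\{t=0\}=h_t.$$

Define $U\mathbf e_x=D^{-1/2}\sum_{y\text{ child of }x}\mathbf e_y$, which is zero at a leaf. The matrix $P_s=(U^\top)^sU^s$ is the coordinate projection onto depths at most $\ell-s$. The matrix $\Pi=I-UU^\top$ is an orthogonal projection with $\Pi U=0$. Its entries between different depths vanish, so it commutes with $P_s$. Its diagonal entries are $1$ or $1-1/D$.

For $s<t$,

$$(U^s\Pi)^\top U^t\Pi=\Pi P_sU^{t-s}\Pi=P_s\Pi U^{t-s}\Pi=0.$$

The contractions $U^t\Pi$ thus have mutually orthogonal ranges, so $F=\sum_tg_tU^t\Pi$ has norm at most one. Consequently,

$$\Gamma=I-\nu(2FF^\top-I)$$

has spectrum in $[1-\nu,1+\nu]$.

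Write $y(s)$ for the $s$-th ancestor of $y$. Then $F^\top\mathbf e_y=\sum_{s\le\operatorname{depth}(y)}g_sD^{-s/2}\Pi\mathbf e_{y(s)}$. For $x=y(t)$ with $t\ge0$, this gives

$$(FF^\top)_{xy}=\sum_{s\le\operatorname{depth}(x)}g_sg_{s+t}D^{-s-t/2}\,\Pi_{x(s)x(s)}=D^{-t/2}\big(g_0g_t+O(1/D)\big).$$

Therefore $\Gamma_{xy}=D^{-t/2}\big(\mathbf 1\{t=0\}-\nu h_t+O(1/D)\big)$.

Let $\Gamma'$ be the restriction of $\Gamma$ to a path from the root to a leaf, indexed by depth, and let $Q=(\Gamma')^{-1}$. The matrix with entries $D^{(t-s)/2}\Gamma'_{st}$ has an inverse with entries $D^{(t-s)/2}Q_{st}$. As $D\to\infty$, the former converges to the invertible upper triangular Toeplitz matrix with generating function

$$1-\nu\sum_{t\ge0}h_tz^t=\frac{q(q-z)}{1-qz}.$$

The reciprocal power series is $q^{-2}+\sum_{t\ge1}\nu^2q^{-t-2}z^t$. Hence $D^{\ell/2}Q_{0\ell}\to\nu^2q^{-\ell-2}$ and $Q_{\ell\ell}\to q^{-2}$. Since $b=-Q_{0\ell}/Q_{\ell\ell}$, the claim follows. ∎

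For the next lemma, a *block* consists of the following data:

- a covariance matrix $\Gamma$ on a set $Y$ of size $w$, with spectrum in $[1,\kappa_1]$, where $\kappa_1>1$;
- a vector $a\in\mathbb R^Y$ with $\|a\|\le1$;
- a nonempty set $\mathcal O\subseteq Y$ of *outputs*, and for each output $o$ a set $S_o\subseteq Y\setminus\{o\}$ of size $\ell$.

For $x\notin S$, write $a_{x\cdot S}=a_x-\Gamma_{xS}\Gamma_{SS}^{-1}a_S$. Let $\gamma=\min_{o\in\mathcal O}|a_{o\cdot S_o}|$.

Let $m(\beta)$ be the largest number, over all $\Sigma$ and $v$, of variables that are parents of $X_v$ in some model with covariance $\Sigma$, in-degree at most $k$, condition number strictly below $\kappa$, and all edge weights strictly above $\beta$ in magnitude.

**Lemma 3.** *Take a block with $\gamma>0$, a number $\eta\in(0,1)$ and an integer $T\ge1$ such that*

$$\kappa_1\Big(\frac{1+\eta}{1-\eta}\Big)^2<\kappa,\qquad(T-1)\ell+w+1\le k.$$

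*Then* $\displaystyle\liminf_{\beta\to0}\beta^2m(\beta)\ge\kappa_1^2\eta^2\big(\eta^2|\mathcal O|\gamma^2\big)^T$.

*Proof.* The finitely many quantities $\Gamma_{xy\cdot S}$ and $a_{x\cdot S}$, with $x,y\notin S$, are rational functions of $(\Gamma,a)$, and none is identically zero. The admissible set of pairs $(\Gamma,a)$ is the closure of its interior, and the claimed bound is continuous in $\gamma$. After an arbitrarily small perturbation, we may therefore assume that all these quantities are nonzero.

*Step 1: the distribution.* Let $N$ be a large integer and $\delta=\eta/\sqrt N$. We arrange groups of variables in a rooted tree, with independent noises for different groups.

- Level $0$ is one variable $X_v\sim\mathcal N(0,\kappa_1)$, which counts as an output.
- For $1\le i\le T$, each output $X_o$ at level $i-1$ has $N$ child groups. Each is a copy of the block, given by $X_Y=\delta aX_o+\xi_Y$ with $\xi_Y\sim\mathcal N(0,\Gamma)$.
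- Each output $X_o$ at level $T$ has $N$ children $X_u=\delta X_o+\xi_u$ with $\xi_u\sim\mathcal N(0,1)$. We call these single variables *targets*.

There are $N^{T+1}|\mathcal O|^T$ targets. Write the system as $X=AX+\xi$. The columns of $A$ have disjoint supports and norms at most $\eta$, so $\|A\|\le\eta$. The spectrum of $\Sigma=(I-A)^{-1}\operatorname{cov}(\xi)(I-A)^{-\top}$ thus lies in $[(1+\eta)^{-2},\kappa_1(1-\eta)^{-2}]$. Its condition number is below $\kappa$.

*Step 2: partial covariances along a chain.* Fix a target $u$. Let $Y_0=\{v\},Y_1,\dots,Y_T,Y_{T+1}=\{u\}$ be the groups leading to it, and let $o_0=v,o_1,\dots,o_T$ be the outputs used. Call the union of these groups the *chain*. Its marginal law depends on $N$ only through $\delta$. Up to relabeling, there are at most $|\mathcal O|^T$ such laws, so the estimates below are uniform in $u$. We read $\Gamma=\kappa_1$ on $Y_0$, and $\Gamma=a=1$ on $Y_{T+1}$.

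Let $S$ be a subset of the chain and $S^h=S\cap Y_h$. Take $x\in Y_i\setminus S$ and $y\in Y_j\setminus S$ with $i\le j$. We claim the following.

- If $i=j$, then $\Sigma_{xy\cdot S}=\Gamma_{xy\cdot S^i}+O(\delta)$.
- If $i<j$ and $S$ contains one of $o_i,\dots,o_{j-1}$, then $\Sigma_{xy\cdot S}=0$.
- In the remaining case,

$$\Sigma_{xy\cdot S}=\delta^{j-i}\Big(\Gamma_{xo_i\cdot S^i}\;a_{y\cdot S^j}\prod_{i<h<j}a_{o_h\cdot S^h}+O(\delta)\Big).\tag{4}$$

The precision matrix of the chain is $Q=Q_0-\delta Q_1+\delta^2Q_2$. Here $Q_0$ is block diagonal with blocks $\Gamma^{-1}$, and $Q_2$ is diagonal. The only nonzero entries of $Q_1$ are given by $(Q_1)_{Y_h,o_{h-1}}=\Gamma^{-1}a$ and the transposes. If $U$ is the complement of $S$ in the chain, the conditional covariance matrix is $(Q_{UU})^{-1}$.

When $o_h\in S$, the matrix $Q_{UU}$ has no entries between levels at most $h$ and levels above $h$. This proves the second case. For the other two, expand $(Q_{UU})^{-1}$ in a Neumann series around $((Q_0)_{UU})^{-1}$. A term joining level $i$ to level $j$ contains at least $j-i$ factors of $Q_1$. The term of order $\delta^{j-i}$ uses each of the intervening links exactly once. Within one group, block inversion gives

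$$\big[((\Gamma^{-1})_{UU})^{-1}\big]_{xy}=\Gamma_{xy\cdot S},\qquad\big[((\Gamma^{-1})_{UU})^{-1}(\Gamma^{-1}a)_U\big]_y=a_{y\cdot S},$$

where $U$ and $S$ are intersected with that group. Multiplying these factors proves the claim.

*Step 3: a DAG for each target.* Order the variables as follows:

1. the variables of $S_{o_1}\cup\dots\cup S_{o_T}\cup\{u\}$;
2. the variable $v$;
3. the remaining variables of $Y_1$, then those of $Y_2$, and so on up to $Y_T$;
4. the groups outside the chain, one at a time, in order of increasing level.

Regressing each variable on its predecessors gives a model with covariance $\Sigma$. Call its DAG $\mathcal G_u$.

The variables in the first two items have at most $T\ell+1$ parents. This is at most $k$, because $w\ge\ell+1$. A variable $y\in Y_i$ in the third item is preceded by $o_{i-1}$. By Step 2, it has no other parent at a level below $i$. Its parents therefore lie in

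$$\{o_{i-1}\}\cup(Y_i\setminus\{y\})\cup S_{o_{i+1}}\cup\dots\cup S_{o_T}\cup\{u\},$$

which has at most $w+(T-1)\ell+1\le k$ elements.

Now consider a group $X_Y=\delta aX_o+\xi_Y$ outside the chain. Its noise is independent of all variables preceding the group. If the regression of $\xi_y$ on the earlier noises of the group is $\sum_xc_x\xi_x$, then the regression of $X_y$ on its predecessors is

$$\sum_xc_xX_x+\delta\Big(a_y-\sum_xc_xa_x\Big)X_o.$$

Thus $X_y$ has at most $w\le k$ parents. Each of its nonzero weights is a constant or a constant multiple of $\delta$, with constants from a finite set that does not depend on $N$.

*Step 4: the weights.* A weight within the chain is a partial covariance divided by a conditional variance, and the latter tends to a positive constant. By Step 2 and the initial perturbation, a weight between levels $i\le j$ is either zero or of exact order $\delta^{j-i}$. Only the pair $(v,u)$ has $j-i=T+1$. Since $T\ge1$, all other nonzero weights of $\mathcal G_u$ have magnitude at least a positive constant times $\delta^T$. By (4), the weight of $X_u\to X_v$ is

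$$\delta^{T+1}\Big(\kappa_1\prod_{h=1}^Ta_{o_h\cdot S_{o_h}}+O(\delta)\Big).$$

Fix $\varepsilon\in(0,1)$. For large $N$, every $\mathcal G_u$ therefore contains $X_u\to X_v$, and all its weights have magnitude at least

$$\beta_N=(1-\varepsilon)\kappa_1\gamma^T(\eta/\sqrt N)^{T+1}.$$

Given a small $\beta$, take the largest $N$ with $\beta_N>\beta$. Then

$$m(\beta)\ge N^{T+1}|\mathcal O|^T=(1-\varepsilon)^2\kappa_1^2\eta^2\big(\eta^2|\mathcal O|\gamma^2\big)^T/\beta_N^2 .$$

As $\beta\to0$, we have $N\to\infty$ and $\beta/\beta_N\to1$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 2.* For the first statement, it suffices to show that $\liminf_{\beta\to0}\beta^2m(\beta)>\theta^k$.

*Case (a).* Take $\kappa_1=\kappa/5\ge2$, $\eta=1/3$ and $T=k-2$. On $Y=\{1,2\}$, let

$$\Gamma=I+\frac{\kappa_1-1}{\kappa_1+1}\begin{pmatrix}1&\sqrt{\kappa_1}\\ \sqrt{\kappa_1}&\kappa_1\end{pmatrix},$$

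whose eigenvalues are $1$ and $\kappa_1$. Let $a=\mathbf e_1$, $\mathcal O=\{2\}$ and $S_2=\{1\}$. Then $w=2$, $\ell=1$ and

$$\gamma^2=\frac{\Gamma_{21}^2}{\Gamma_{11}^2}=\frac{(\kappa_1-1)^2}{4\kappa_1}\ge\frac{\kappa_1}{16}.$$

Lemma 3 applies and gives the lower bound $(\kappa^2/225)(\kappa/720)^{k-2}>\theta^k$.

*Case (b).* Choose $\theta'\in(\theta,K)$. Choose $\nu\in(0,\mu)$ with $(1-\nu^2)^{-1}>\theta'$, and put $\kappa_1=(1+\nu)/(1-\nu)<\kappa$. Choose $\eta$ small enough for the first condition of Lemma 3, and then $\ell$ large enough that $\eta^2\nu^4(1-\nu^2)^{-\ell}>(\theta')^\ell$.

Take the matrix of Lemma 2 divided by $1-\nu$. Let $a$ be the indicator of the root, let the leaves be the outputs, and let $S_o$ be the set of proper ancestors of $o$. Then $a_{o\cdot S_o}=-b$. For a sufficiently large fixed $D$, we get $\eta^2|\mathcal O|\gamma^2\ge(\theta')^\ell$.

This block, and hence its size $w$, does not depend on $k$. For $k\ge w+1$, put $T=\lfloor(k-w-1)/\ell\rfloor+1$, so that $T\ell\ge k-w-1$. Lemma 3 gives the lower bound $\eta^2(\theta')^{k-w-1}$, which exceeds $\theta^k$ for large $k$.

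*The second statement.* Take $\Sigma$ and $v$ attaining $m(\beta)>\theta^k/\beta^2$. For each of the $m(\beta)$ possible parents $u$, take a model witnessing it. For a fixed DAG, the unfaithful linear Gaussian parameters have Lebesgue measure zero [13, Theorem 3.2]. The bounds on the condition number and weights in the definition of $m(\beta)$ are strict. Each witnessing model is therefore a limit of faithful models in $\mathcal M(k,\kappa,\beta)$ with the same DAG.

For a fixed sample size, the laws of the sample under these faithful models converge in total variation to its law under $\mathcal N(0,\Sigma)$. Under $\mathcal N(0,\Sigma)$, the estimator must thus include each pair $\{u,v\}$ with probability at least $1-\alpha$. The expected degree of $v$ is then at least $(1-\alpha)m(\beta)>(1-\alpha)\theta^k/\beta^2$. Since the degree is bounded by $d$, this strict inequality persists under a sufficiently close faithful model. ∎

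### A.4 Proof of Theorem 3 and Corollary 3

We use two standard bounds. First, $\Pr(|\chi_n^2/n-1|\ge t)\le2\exp(-nt^2/8)$ for $t\in(0,1)$ [17]. Second, let $\bar\zeta$ be an average of $L$ independent copies of a variable $\zeta\in[0,b]$. Chernoff's bounds [4] give

$$\Pr\big(\bar\zeta<\tfrac12\mathbb E\zeta\big)\le\exp\Big(-\frac{L\,\mathbb E\zeta}{8b}\Big),\qquad\Pr(\bar\zeta>2s)\le\exp\Big(-\frac{Ls}{3b}\Big)\quad\text{for }s\ge\mathbb E\zeta .$$

*Proof of Theorem 3.* Put $t=\beta/(4(k+1)\kappa^2)$. Apply the chi-squared bound to the $d^2$ variables $X_i$ and $X_i\pm X_j$, $i<j$. With probability at least $1-\alpha/2$, all their empirical second moments have relative error at most $t$. We condition on a sample for which this holds.

By polarization, $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le t(1+\mu)$. Since $\Sigma$ is feasible in the first step of Algorithm 1, it follows that $\max_{i,j}|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le2t(1+\mu)$.

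Take an edge $X_i\to X_j$ with $|B_{ij}|\ge\beta$. Let $F=pa(j)\cup\{j\}$, $S=pa(j)\setminus\{i\}$ and $\varepsilon=\beta/(2\kappa)$. Then

$$\|\widetilde\Sigma_{FF}-\Sigma_{FF}\|\le2(k+1)t(1+\mu)=\varepsilon(1-\mu),$$

so $(1-\varepsilon)\Sigma_{FF}\preceq\widetilde\Sigma_{FF}\preceq(1+\varepsilon)\Sigma_{FF}$. Schur complementation is monotone and homogeneous. The same inequalities therefore hold for the $2\times2$ conditional covariance matrices of $(X_i,X_j)$ given $X_S$. The true one has norm at most $1+\mu$, and hence

$$|\widetilde\Sigma_{ij\cdot S}-\Sigma_{ij\cdot S}|\le\varepsilon(1+\mu)=\beta(1-\mu)/2.$$

By (2), $|\widetilde\Sigma_{ij\cdot S}|\ge\beta(1-\mu)/2$.

Let $\widetilde V$ and $\widetilde W$ be defined by (3) from $\widetilde\Sigma$. Lemma 1 applies to $\widetilde\Sigma$, although this matrix need not come from a sparse DAG. It gives $\widetilde W_{ij}\ge\beta^2/4$ for every edge considered above. It also bounds the row sums of $\widetilde W$ by $C$, and those of $\widetilde V(\omega)$ by $4kKC$. Chernoff's bounds with $b=4kKC$ now give, for each such edge and for each $j$,

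$$\Pr\big(\widehat W_{ij}<\beta^2/8\big)\le\exp\Big(-\frac{L\beta^2}{128kKC}\Big),\qquad\Pr\Big(\sum_{i\ne j}\widehat W_{ij}>2C\Big)\le\exp\Big(-\frac L{12kK}\Big).$$

There are at most $d^2$ such events, and each has probability at most $\alpha/(2d^2)$. When none occurs, $\widehat{\mathcal H}$ contains all the required edges and has maximum degree at most $2C/(\beta^2/8)=16C/\beta^2$. The total failure probability is at most $\alpha$. ∎

*Proof of Corollary 3.* With $\alpha=1/n$, the sample size condition of Theorem 3 holds for all large $n$. With probability tending to one, $\mathcal G$ is therefore feasible in the restricted search and the degree bound holds. The degree bound gives the stated number of parent sets.

By [8, Theorem 3], with probability tending to one, every unrestricted maximizer of BIC lies in the MEC of $\mathcal G$. Since BIC is constant on each MEC, $\mathcal G$ is then itself a maximizer. When both events occur, every restricted maximizer is an unrestricted maximizer, and so it lies in the true MEC. ∎
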